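\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\CFB}{C_{\mathrm{FB}}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Computing the Feedback Capacity of Gaussian Channels with Colored Noise is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without feedback, the capacity of the additive colored Gaussian noise (ACGN) channel is given by water pouring. With noiseless feedback, no comparable formula is known for general noise spectra. In this paper, this difference is studied from an algorithmic point of view, for the discrete-time channel and with the cost of an error $2^{-M}$ measured in terms of $M$. It is shown that the feedback capacity of every strictly positive, polynomial time computable spectrum is computable in polynomial space. One such spectrum is constructed for which, as functions of the power, the capacity without feedback is computable in polynomial time and the feedback capacity is PSPACE-complete. If the spectrum is part of the input, completeness holds at every fixed positive rational power, even for Lipschitz spectra exponentially close to white noise. Consequently, unless the counting hierarchy equals PSPACE, no finite expression built from polynomial time functions, integrals, maxima, minima, and Hilbert transforms gives the feedback capacity of all ACGN channels.
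\end{abstract}

\section{Introduction}

A capacity formula serves as a benchmark for a communication system only to the extent that it can be evaluated. The standard example of a useful formula is Shannon's water pouring solution for the additive colored Gaussian noise (ACGN) channel \cite{shannon,gallager}. It consists of two integrals and one real parameter, whatever the noise power spectral density (p.s.d.) may be.

Boche, Grigorescu, Schaefer, and Poor asked whether a Turing machine can evaluate this formula. In \cite{bgsp1} they constructed a computable continuous p.s.d.\ whose capacity is a non-computable number. The construction depends on a zero of the p.s.d. For strictly positive spectra the capacity is computable, and the question becomes one of complexity. In \cite{bgsp2} they showed that the capacity of a strictly positive, polynomial time computable p.s.d.\ can be as hard as the counting class $\#\mathsf{P}_1$. In both results the difficulty is that of evaluating an integral in a known formula.

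For the same channel with feedback, the formula itself is missing. The search for one goes back to Schalkwijk and Kailath \cite{sk} and Butman \cite{butman}. Cover and Pombra \cite{cp} expressed the feedback capacity as a limit of matrix optimization problems. Kim \cite{kim} replaced the limit by an optimization over causal filters and solved it for first-order autoregressive moving average noise. For rational spectra there are now systems of polynomial equations \cite{liuhan}, convergent bounds \cite{lielia}, and finite-dimensional convex programs \cite{gattami,skh}. The size of these equations and programs grows with the order of the noise. Recent work settles structural questions about the optimal input \cite{faysabag,sxh}. None of these results gives an expression of fixed size for all spectra, as water pouring does. This leads to the question: \emph{Is a water pouring formula for the feedback capacity still to be found, or does feedback make the capacity intrinsically harder to compute?}

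We answer this question by determining the complexity of the feedback capacity. For every strictly positive, polynomial time computable p.s.d., $M$ bits of the feedback capacity can be computed in space polynomial in $M$. We construct one such p.s.d.\ whose feedback capacity, as a function of the power, is $\PSPACE$-complete, although its capacity without feedback is computable in polynomial time. We also prove completeness at every fixed positive rational power when the p.s.d.\ is part of the input. A fixed number of integrations, optimizations over real parameters, and Hilbert transforms never leaves the counting hierarchy $\CH$. Hence no formula of this kind exists for the feedback capacity unless $\CH=\PSPACE$.

Non-computability results are known for finite-state channels \cite{epg} and, recently, for Gaussian relay networks \cite{network}. There the computation is carried by an automaton or by a network. Our channel is a single linear time-invariant link, and its feedback capacity is the value of a convex problem. To our knowledge, no completeness result was known for this quantity. We work in the complexity theory of real functions of Ko and Friedman \cite{kofriedman,ko}. In this theory maximization corresponds to $\mathsf{NP}$ and integration to $\#\mathsf{P}$ \cite{friedman}, while Lipschitz differential equations correspond to $\PSPACE$ \cite{kawamura}.

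The source of the hardness is causality. With feedback, a transmitter can concentrate its power in very narrow dips of the noise spectrum. Since its filter is causal, some power then leaks to the other frequencies. The leakage is governed by the square of the Hilbert transform of the power allocation. A noise peak midway between two groups of dips therefore forces the transmitter to split its power equally between them. Without the peak, it may choose the better group. Nesting these two situations over many frequency scales makes the transmitter solve a game against nature in the sense of Papadimitriou \cite{papa}.

Section \ref{sec:channel} introduces the channel and formulates three questions. Section \ref{sec:framework} gives the complexity framework. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:discussion} discusses their scope.

\section{Gaussian Channels with Feedback}
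\label{sec:channel}

We consider the real discrete-time channel
\begin{equation*}
Y_i=X_i+Z_i,\qquad i=1,2,\dots,
\end{equation*}
which models a band-limited channel sampled at the Nyquist rate. The noise is stationary, zero-mean Gaussian, and independent of the message. The expected average input power is at most $P$. Without feedback, $X_i$ is a function of the message, and the capacity is denoted by $C(N,P)$, where $N$ is the noise p.s.d. With feedback, $X_i$ may also depend on $Y_1,\dots,Y_{i-1}$, and the capacity is denoted by $\CFB(N,P)$. Rates are in nats per channel use.

Frequencies $f$ lie in $\T=\R/\mathbb{Z}$, represented by $[-\frac12,\frac12]$. Integrals without limits are over $\T$. By a \emph{spectrum} we always mean a continuous, even, strictly positive function $N$ on $\T$. A function $g$ in the Hardy space $H^2$ or $H^\infty$ of the unit disc is identified with its boundary values at $z=e^{2\pi if}$. For such a function, $g(0)$ denotes its value at the center of the disc.

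\begin{thm}[\cite{shannon,gallager}]\label{thm:water}
For every spectrum $N$ and every $P>0$,
\begin{equation*}
C(N,P)=\frac12\int\Big[\ln\frac{\nu}{N}\Big]_+\,df,\qquad\text{where}\quad\int[\nu-N]_+\,df=P .
\end{equation*}
\end{thm}

\begin{thm}[{\cite[Theorem 3.2]{kim}, as stated in \cite[Section 1.1]{sxh}}]\label{thm:kim}
For every spectrum $N$ and every $P>0$,
\begin{equation*}
\CFB(N,P)=\sup\ \frac12\int\ln\frac{S_V+|1+B|^2N}{N}\,df .
\end{equation*}
The supremum is over even integrable $S_V\ge0$ and $B\in H^2$ with real Taylor coefficients and $B(0)=0$, subject to $\int(S_V+|B|^2N)\,df\le P$.
\end{thm}

We do not use the further assertion of \cite{kim} that $S_V$ can be removed. Its proof had a gap, which is the subject of \cite{faysabag,sxh}.

It is convenient to substitute $g=1+B$ and $T=S_V/N+|g|^2$. We call $(T,g)$ a \emph{pair} if $g\in H^2$, $g(0)=1$, $T\in L^1$, and $T\ge|g|^2$. Its \emph{rate} and its \emph{power} are
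\begin{equation}\label{eq:pair}
\frac12\int\ln T\,df\qquad\text{and}\qquad\int NX\,df,\qquad\text{where}\quad X=T+1-2\re g\ge0 .
\end{equation}
Theorem \ref{thm:kim} maximizes the rate over \emph{symmetric} pairs, i.e., those invariant under $(T(f),g(f))\mapsto(T(-f),\overline{g(-f)})$. The set of pairs is convex, the rate is concave, and the power is affine. Averaging a pair with its mirror image therefore shows that symmetry may be imposed or dropped at will. It also follows that $\CFB(N,\cdot)$ is concave. Constant pairs, and Jensen's inequality with $\int X\,df=\int T\,df-1$, give
\begin{equation}\label{eq:white}
\frac12\ln\Big(1+\frac{P}{\max N}\Big)\le\CFB(N,P)\le\frac12\ln\Big(1+\frac{P}{\min N}\Big).
\end{equation}
Thus $\CFB(N,\cdot)$ is an increasing bijection of $[0,\infty)$. We denote its inverse by $\Pi(N,\cdot)$. Mixing with the pair $(1,1)$, which has zero rate and zero power, shows that $\Pi(N,R)$ is the infimum of the power over symmetric pairs of rate exactly $R$.

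We study the following questions. The first two are quantitative feedback versions of questions raised in \cite{bgsp1}.

{\bf Question 1:} \emph{Which resources does a Turing machine need to compute $\CFB(N,P)$ within $2^{-M}$ from $N$, $P$, and $M$?}

{\bf Question 2:} \emph{Does the task become easy for a fixed spectrum whose capacity without feedback is easy to compute?}

{\bf Question 3:} \emph{Can $\CFB(N,P)$ be written with a fixed number of integrals, scalar optimizations, and Hilbert transforms?}

\section{Complexity Framework}
\label{sec:framework}

We use the standard notions of \cite{kofriedman,ko}. A \emph{box} is a product of compact intervals with rational endpoints.

\begin{defn}
A real function $F$ on a box is \emph{polynomial time computable} if
\begin{enumerate}
\item it has a polynomial modulus of continuity, i.e., there is a polynomial $p$ such that $\|x-x'\|\le2^{-p(M)}$ implies $|F(x)-F(x')|\le2^{-M}$, and
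\item some Turing machine, given a dyadic point $x$ and $M$, outputs $F(x)$ within $2^{-M}$ in time polynomial in $M$ and the length of $x$.
\end{enumerate}
\emph{Polynomial space computable} functions are defined in the same way, with space in place of time.
\end{defn}

The problem TQBF asks whether a quantified Boolean formula $\exists\sigma_1\forall\sigma_2\exists\sigma_3\cdots\,\psi(\sigma)$ is true. It is $\PSPACE$-complete \cite{sm}. We also use Savitch's theorem: a nondeterministic machine with polynomial space can be simulated by a deterministic one with polynomial space \cite{savitch}. The simulation also works with an oracle if the queries count towards the space.

\begin{defn}
A function $F\colon[0,1]\to\R$ is \emph{$\PSPACE$-hard} if some polynomial time machine decides TQBF when given any oracle that, for dyadic $x$ and unary $M$, returns $F(x)$ within $2^{-M}$. It is \emph{$\PSPACE$-complete} if it is also polynomial space computable.
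\end{defn}

The counting hierarchy \cite{wagner} is $\CH=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$. It contains the polynomial hierarchy and $\mathsf{P}^{\#\mathsf{P}}$, and it is contained in $\PSPACE$. If $\CH=\PSPACE$, then the hierarchy collapses to a finite level.

To make Question 3 precise, we adopt a generous notion of a formula.

\begin{defn}\label{def:closed}
The \emph{closed-form functions} are the smallest class of functions on boxes that contains all polynomial time computable functions and is closed under
\begin{enumerate}
\item composition,
\item integration, maximization, and minimization over one variable, and
\item the Hilbert transform $\widetilde F(f)=\mathrm{p.v.}\int F(f')\cot\pi(f-f')\,df'$ in a variable in which $F$ is $1$-periodic.
\end{enumerate}
\end{defn}

\begin{rem}
Let $N$ be a polynomial time computable spectrum. Then $C(N,\cdot)$ is a closed-form function on $[0,1]$, since Lagrange duality gives
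\begin{equation*}
C(N,P)=\min_{\nu}\Big\{\frac{P}{2\nu}+\frac12\int\Big(\Big[\ln\frac\nu N\Big]_+-\Big[1-\frac N\nu\Big]_+\Big)df\Big\}.
\end{equation*}
Here $\nu$ ranges over any positive rational interval containing $[\min N,\max N+1]$. The real and imaginary parts of the spectral factor $\exp\frac12(\ln N+i\,\widetilde{\ln N})$ are closed-form functions as well.
\end{rem}

\section{Complexity of the ACGN Feedback Capacity}
\label{sec:main}

Our main result answers Question 2.

\begin{thm}\label{thm:main}
There is a polynomial time computable spectrum $N_*$ with $1\le N_*\le2$ such that, as functions of $P\in[0,1]$,
\begin{enumerate}
\item $C(N_*,P)$ is polynomial time computable, and
\item $\CFB(N_*,P)$ is $\PSPACE$-complete.
\end{enumerate}
\end{thm}

We first prove the upper bound, for all spectra. We then reduce the feedback problem to a linear one, embed games in the linear problem, and assemble $N_*$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

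\subsection{Polynomial Space Suffices}

Since $\CFB(cN,cP)=\CFB(N,P)$ for $c>0$, we may assume $N\ge1$.

\begin{thm}\label{thm:space}
There is an oracle Turing machine with the following property. Its input consists of integers $b,k,M\ge2$ and a dyadic $P\in[0,2^b]$. Its oracle approximates a spectrum $N$ such that $1\le N\le2^b$ and $|N(f)-N(f')|\le2^{-M}$ whenever $|f-f'|\le2^{-k}$. It outputs $\CFB(N,P)$ with error $O(b2^{-M})$, using space polynomial in $b$, $k$, $M$, and the length of $P$.

In particular, $\CFB(N,\cdot)$ is polynomial space computable on $[0,1]$ for every polynomial time computable spectrum $N$.
\end{thm}

\begin{proof}
The filter used below has exponentially many taps and cannot be stored. We describe it by local Taylor expansions, in the spirit of the fast multipole method \cite{fmm}, and verify causality in a single sweep over the frequencies. Put
\begin{equation*}
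\epsilon=2^{-M},\qquad D=2^{b+k+M+10},\qquad\delta=D^{-5}=2^{-J}.
\end{equation*}

\emph{Smoothing.} Let $\Phi(f)=\sin^2(\pi Df)/(D\sin^2\pi f)$ be the Fej\'er kernel. It is a probability density, bounded by $D$, and its mass outside $[-2^{-k},2^{-k}]$ is at most $2^k/D$. Hence $\Phi*N\le(1+2\epsilon)N$. Suppose $T\ge|\gamma|^2$, where $\gamma$ need not be analytic, and define rate and power by \eqref{eq:pair}. By Jensen's inequality, $\Phi*T\ge|\Phi*\gamma|^2$, and convolution with $\Phi$ does not decrease the rate. It multiplies the power by at most $1+2\epsilon$, because $X\ge0$ and $\int N(\Phi*X)\,df=\int(\Phi*N)X\,df$.

\emph{Certificates.} Write $z=e^{2\pi i\zeta}$ and tile the cylinder $\{\re\zeta\in\T,\ \delta\le\im\zeta\le J\}$ by squares. For $1\le r\le J$, the row $2^{-r}\le\im\zeta\le2^{1-r}$ is cut into $2^r$ dyadic squares. For $1\le r<J$, the row $r\le\im\zeta\le r+1$ is a single square whose two vertical edges are identified.

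A \emph{certificate} assigns a polynomial in $(\zeta-\zeta_0)/a$ to each square with center $\zeta_0$ and side $a$. The polynomial has degree $O(J)$ and dyadic coefficients of $O(J)$ bits. The certificate also assigns a multiple of $\delta$ in $[\delta,2D^2]$ to each of the $2^J$ bottom edges. The polynomials on the line $\im\zeta=\delta$ define a function $\gamma$ on $\T$, and the numbers define a step function $T$. From the oracle we obtain a function $\hat N$, constant on each bottom edge, with $|\hat N-N|\le2\epsilon$. The certificate is \emph{valid} if
\begin{itemize}
\item[(i)] the polynomials on the two sides of each interior edge differ there by at most $2\delta$, and the polynomial on the top edge is within $2\delta$ of $1$,
\item[(ii)] $T\ge|\gamma|^2$, and
\item[(iii)] $\int\hat N(T+1-2\re\gamma)\,df\le(1+2\epsilon)^2P+2\epsilon$.
\end{itemize}

\emph{Some valid certificate has rate at least $\CFB(N,P)-\epsilon$.} Take a pair with at least this rate and with power at most $P$, and smooth it. The result $(T_0,g)$ has degree less than $D$. It satisfies $T_0\le D(1+P)\le D^2$, so $|g|\le D$ on the disc.

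A square of side $a$ lies within distance $a/\sqrt2$ of its center, and the center has height at least $3a/2$. By Cauchy's estimates, the Taylor series of $g$ in $\zeta$ converges on the square with ratio less than $\frac12$. Truncating and rounding gives a polynomial of the permitted size that is within $\delta$ of $g$. On the top edge, $|g-1|\le2De^{-2\pi J}\le\delta$ by the Schwarz lemma. So (i) holds.

By Bernstein's inequality, $|\gamma-g|\le7D^2\delta$ on $\T$, and $T_0$ varies by at most $7D^3\delta$ over an interval of length $\delta$. On each bottom edge let $T$ be the value of $T_0+1/D$ at the left endpoint, rounded to a multiple of $\delta$. Then $T\ge\max\{T_0,|\gamma|^2\}$. The power of $(T,\gamma)$ exceeds that of $(T_0,g)$ by at most $3\cdot2^b/D\le\epsilon$. This gives (ii), (iii), and the claimed rate.

\emph{Every valid certificate has rate at most $\CFB(N,P)+O(b\epsilon)$.} Let $r\ge0$ be an integer. The function $e^{2\pi ir(\zeta-i\delta)}$ is bounded by $1$ on the cylinder. Multiply it by the polynomial of each square, apply Cauchy's theorem, and sum over the squares. The interior and top edges have total length at most $4J$. So (i) yields
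\begin{equation*}
\Big|\int\gamma(f)e^{2\pi irf}\,df-\mathbf 1\{r=0\}\Big|\le8J\delta .
\end{equation*}
Hence $\Phi*\gamma$ is uniformly within $8DJ\delta$ of a polynomial $g$ in $z$ with $g(0)=1$. Since $|\Phi*\gamma|\le2D$, we get $|g|^2\le\Phi*T+1/D$. Thus $(\Phi*T+1/D,g)$ is a pair. Its rate is at least that of the certificate, and its power is at most $(1+O(\epsilon))P+O(\epsilon)$. Concavity and \eqref{eq:white} bound its rate by $\CFB(N,P)+O(b\epsilon)$.

\emph{The algorithm.} A nondeterministic machine guesses a certificate while $\re\zeta$ moves once around $\T$. It stores the $O(J)$ polynomials whose squares meet the current vertical line, those whose squares meet the starting line, and running sums for the power and the rate. The two polynomials at any edge are in memory together at some time. Conditions (i) and (ii) are inequalities for rational univariate polynomials on intervals, and they can be checked with Sturm sequences. The sum in (iii) is computed exactly, and the rate within $\epsilon$. The machine accepts if the certificate is valid and the computed rate reaches a given threshold. It uses polynomial space. Savitch's theorem and bisection over the threshold give the required deterministic machine.

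The last statement of the theorem follows because $\CFB(N,\cdot)$ is Lipschitz, by concavity and \eqref{eq:white}.
\end{proof}

\subsection{Reduction to a Linear Problem}

Let $\sU$ be the set of $u\in H^\infty$ with real Taylor coefficients and $|1-u|\le1$. Every $u\in\sU$ satisfies
\begin{equation}\label{eq:U}
\tfrac12|u|^2\le\re u\le2,\qquad\int\re u\,df=u(0),\qquad\im u=\widetilde{\re u}.
\end{equation}
The next lemma places $\Pi(N,R)$ between two linear problems over $\sU$, whose weights agree to first order in $N-c$. The factorization at the start of the lower bound is standard; see \cite[Lemma 3.2]{sxh}.

\begin{lem}\label{lem:linear}
Let $N$ be a spectrum, $c>0$, $R\ge0$, and $A=e^R$. Put $X_u=(A-1)^2+2A\re u$. Then
\begin{equation*}
\inf_u\int\frac cN(N-c)X_u\,df\ \le\ \Pi(N,R)-c(A^2-1)\ \le\ \inf_u\int(N-c)X_u\,df,
\end{equation*}
where both infima are over $u\in\sU$ with $u(0)=1-1/A$.
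\end{lem}

\begin{proof}
For such a $u$, the pair $(A^2,A(1-u))$ has rate $R$, and its function $X$ is $X_u$. Since $\int X_u\,df=A^2-1$, the upper bound follows.

Now let $(T,g)$ be a symmetric pair of rate $R$. Let $G$ be the outer function with $|G|^2=T$ and $G(0)=A$. By Smirnov's maximum principle \cite{duren}, $\phi=g/G$ lies in the unit ball of $H^\infty$. Hence $u=1-\phi$ belongs to $\sU$, and $u(0)=1-1/A$. We have
\begin{equation*}
X=|G-\bar\phi|^2+(1-|\phi|^2),\qquad X_u=|A-\bar\phi|^2+(1-|\phi|^2).
\end{equation*}
The triangle inequality in $\R^3$ gives $|\sqrt X-\sqrt{X_u}|\le|G-A|$. Moreover, $\int X\,df=\int|G|^2df-1=A^2-1+\int|G-A|^2df$. Therefore
\begin{align*}
\int NX\,df-c(A^2-1)&=\int\big((N-c)X+c|G-A|^2\big)\,df\\
&\ge\int\big(NX-2c\sqrt{XX_u}+cX_u\big)\,df
\ \ge\ \int\Big(c-\frac{c^2}N\Big)X_u\,df .
\end{align*}
The last step minimizes the integrand over $\sqrt X$.
\end{proof}

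\subsection{Games in the Frequency Domain}

\emph{The games.} Let $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant, and let $m=2^n$. A \emph{game} is a function $\chi\colon\{\pm1\}^n\to\{0,1\}$ on the leaves of the binary tree. A leaf is \emph{winning} if $\chi=1$ there. An internal node $\sigma\in\{\pm1\}^i$ is a \emph{choice node} if $i$ is even and a \emph{chance node} if $i$ is odd. The value $v(\sigma)$ equals $\chi(\sigma)$ at a leaf. It is the maximum of the values of the two children at a choice node, and their average at a chance node.

For $x\in\{1,\dots,m\}$, read the $n$-bit expansion of $x-1$ as a padded code of a Boolean formula $\psi_x(\sigma_5,\dots,\sigma_n)$. Set $\psi_x=0$ if the code is invalid. Define
\begin{equation*}
\chi_x(\sigma)=\begin{cases}
\psi_x(\sigma_5,\dots,\sigma_n)&\text{if }\sigma_1=\sigma_3=1,\\
1-\psi_x(\sigma_5,\dots,\sigma_n)&\text{if }\sigma_1=-1,\ \sigma_2=1,\\
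0&\text{otherwise,}
\end{cases}
\end{equation*}
and let $v_x$ be the value of the root. Exactly $m/4$ leaves are winning, whatever $\psi_x$ is. The branch $\sigma_1=-1$ has value at most $\frac12$, and all values are multiples of $1/m$. Hence $v_x=1$ if $\exists\sigma_5\forall\sigma_6\cdots\psi_x$ is true, and $v_x\le1-1/m$ otherwise. By padding, TQBF reduces in polynomial time to distinguishing these two cases, given $n$ and $x$.

We use the parameters
\begin{equation}\label{eq:param}
\eta=m^{-3},\quad K=m^7,\quad\kappa=m^{-11},\quad\xi=\kappa^{n+2},\quad\alpha=\xi^2,\quad s=\xi^4 .
\end{equation}
For $j\in\{0,\dots,m+1\}$ let
\begin{equation*}
V_j=\sum_{x=1}^m\Big([j-x]_+^2+2\eta\,[j-x]_+\,v_x\Big).
\end{equation*}
For $1\le x\le m$ we have
\begin{equation}\label{eq:decode}
V_{x+1}-2V_x+V_{x-1}=2x-1+2\eta v_x .
\end{equation}
So an approximation of the left side within $O(m^{-5})$ decides whether $v_x=1$.

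\emph{The profile.} Fix a scale $0<\ell\le\xi$ and put $w=\ell\xi$. Node $\sigma\in\{\pm1\}^i$ of game $x$ is placed at the frequency
\begin{equation*}
p(x,\sigma)=\ell\Big(x+\sum_{t=1}^i\sigma_t\kappa^{t+1}\Big).
\end{equation*}
We attach the following objects to game $x$.
\begin{itemize}
\item Each leaf $\lambda=(x,\sigma)$ has a \emph{well}, the interval of radius $2w$ around $p_\lambda=p(x,\sigma)$. Its \emph{core} is the concentric interval of radius $w$. Its \emph{level} is $\theta_\lambda=s(x-\eta\chi_x(\sigma))\in(0,\alpha)$.
\item Each chance node $\sigma$ of depth $i$ has a \emph{balance probe} at $y=p(x,\sigma)$, with range $d_y=\ell\kappa^{i+2}$ and weight $\omega_y=K$.
\item There is one \emph{mass probe} at $y=\ell(x+\kappa)$, with range $d_y=\ell\kappa$ and weight $\omega_y=1$.
\end{itemize}
The mirror image of these objects under $f\mapsto-f$ is called game $-x$, and $v_{-x}=v_x$. In total there are $2m$ games and at most $2m^2$ probes. The intervals of radius $2w$ around the probes and the well centers are disjoint. They lie in $\ell/2\le|f|\le\ell(m+1)$.

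Let $b_y(f)=w^{-1}[1-|f-y|/w]_+$, which is a probability density. Define
\begin{equation}\label{eq:Q}
Q(f)=\begin{cases}
\max\big\{\theta_\lambda,\ \alpha(|f-p_\lambda|/w-1)\big\}&\text{in the well }\lambda,\\[1mm]
\alpha+\ell^{-1}\sum_y\omega_y\pi^2d_y^2\,b_y(f)&\text{outside the wells.}
\end{cases}
\end{equation}
The function $Q$ is even, continuous, and piecewise linear, and $0<Q\le1/\xi$.

The probes have the following property. If $f$ is in the support of $b_y$ and $f'$ is in the well $\lambda$, then
\begin{equation}\label{eq:kernel}
\pi d_y\cot\pi(f-f')=a_y(\lambda)+O(\kappa).
\end{equation}
For the mass probe of game $x$, $a_y$ equals the sign of $x$ on the wells of that game. For a balance probe, $a_y$ equals $1$ on the wells below one child of its node and $-1$ on those below the other. On all remaining wells $a_y=0$. To verify \eqref{eq:kernel}, use $|\pi\cot\pi t-1/t|\le2$ for $0<|t|\le\frac12$, together with $w\le\kappa d_y$ and $d_y\le\kappa$. We have $|f-f'|=d_y(1+O(\kappa))$ on the wells with $a_y\ne0$, and $|f-f'|\ge d_y/(2\kappa)$ on the others.

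\begin{lem}\label{lem:game}
Let $j\in\{0,\dots,m+1\}$ and $\tau=\ell s\,j(j-1)$.
\begin{enumerate}
\item[(a)] Every $u\in\sU$ satisfies $\int(Q-sj)\re u\,df\ge-\ell s^2\big(V_j+O(m^{-5})\big)$.
\item[(b)] There is $u\in\sU$ with $u(0)=2\tau/(2+\tau)$ and $\int(Q-sj)\re u\,df\le-\ell s^2\big(V_j-O(m^{-5})\big)$. For this $u$ and every $r>0$, the integral of $\re u$ over the points at distance more than $r$ from all well centers is at most $\tau^2/r$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof, sums over $x$ run over all $2m$ games.

(a) Consider the positive measure $\mu=\re u\,df$. Let $\mu_\lambda$ be the mass of the well $\lambda$, and let $\mu_{\mathrm{out}}$ be the mass outside all wells. Let $\mu_x$ be the mass of the wells of game $x$, and $\mu_x^{\mathrm{win}}$ that of its winning wells. For a balance probe let $\Delta_y=\sum_\lambda a_y(\lambda)\mu_\lambda$. We claim that
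\begin{equation}\label{eq:tree}
\mu_x^{\mathrm{win}}\le v_x\mu_x+\sum_{y\text{ balance probe of game }x}|\Delta_y| .
\end{equation}
The corresponding inequality for each subtree follows by induction from the leaves. Suppose the children of a node have masses $\mu_\pm$ and values $v_\pm$. At a choice node, $v_+\mu_++v_-\mu_-\le\max\{v_+,v_-\}(\mu_++\mu_-)$. At a chance node,
\begin{equation*}
v_+\mu_++v_-\mu_-\le\tfrac12(v_++v_-)(\mu_++\mu_-)+|\mu_+-\mu_-|.
\end{equation*}
This proves \eqref{eq:tree}.

Define the reading of the probe $y$ by $I_y=\pi d_y\int b_y\im u\,df$. We write $I_x$ for the reading of the mass probe of game $x$. By \eqref{eq:U} and Jensen's inequality, $\pi^2d_y^2\int b_y\,d\mu\ge I_y^2/2$. Put $r_x=[j-|x|+\eta v_x]_+\le m+1$. From \eqref{eq:Q} and \eqref{eq:tree} we obtain
\begin{equation}\label{eq:lower}
\int(Q-sj)\,d\mu\ge(\alpha-sj)\mu_{\mathrm{out}}-s\sum_xr_x\mu_x-s\sum_{y\text{ balance}}|\Delta_y|+\sum_y\frac{\omega_yI_y^2}{2\ell}.
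\end{equation}

Next we relate the readings to the masses. The Hilbert transform is antisymmetric, so $I_y=\int k_y\,d\mu$ with
\begin{equation*}
k_y(f')=\pi d_y\ \mathrm{p.v.}\!\int b_y(f)\cot\pi(f-f')\,df .
\end{equation*}
On the well $\lambda$ we have $k_y=a_y(\lambda)+O(\kappa)$ by \eqref{eq:kernel}. Everywhere we have $|k_y|=O(d_y/w)=O(1/\xi)$. To see this, split the integral at $|f-f'|=w$, and use that $b_y$ has Lipschitz constant $w^{-2}$ and integral $1$. Consequently
\begin{equation*}
\mu_x\le|I_x|+E,\qquad|\Delta_y|\le|I_y|+E,\qquad E=C_0\Big(\kappa\sum_x\mu_x+\frac{\mu_{\mathrm{out}}}\xi\Big),
\end{equation*}
with an absolute constant $C_0$. Summing the first inequality over $x$ and using $2mC_0\kappa\le\frac12$ gives $E=O(\kappa\sum_x|I_x|+\mu_{\mathrm{out}}/\xi)$.

Substitute these bounds into \eqref{eq:lower}. The total coefficient of $E$ is $O(sm^2)$. So the right side of \eqref{eq:lower} is at least
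\begin{equation*}
\Big(\alpha-O\Big(\frac{sm^2}\xi\Big)\Big)\mu_{\mathrm{out}}
+\sum_x\Big(\frac{I_x^2}{2\ell}-s\big(r_x+O(m^2\kappa)\big)|I_x|\Big)
+\sum_{y\text{ balance}}\Big(\frac{KI_y^2}{2\ell}-s|I_y|\Big).
\end{equation*}
The first term is non-negative by \eqref{eq:param}. Minimizing each quadratic separately leaves the lower bound
\begin{equation*}
-\ell s^2\Big(\frac12\sum_xr_x^2+O(m^4\kappa)+\frac{m^2}K\Big).
\end{equation*}
Since $\frac12\sum_xr_x^2\le V_j+m\eta^2$, statement (a) follows from \eqref{eq:param}.

(b) If $j\le1$, take $u=0$. Otherwise we represent an optimal strategy by a flow, as in the sequence form of a game \cite{kms}. Put the mass $\tau_x=\ell s[j-|x|]_+$ at the root of game $x$. Send all the mass of a choice node to a child of largest value, and split the mass of a chance node equally. Make the same choices in games $x$ and $-x$. Let $\tau_\lambda$ be the mass that reaches the leaf $\lambda$. The winning leaves of game $x$ receive $v_x\tau_x$. The total mass is $\tau\le2m^2\ell s$, and each nonzero $\tau_\lambda$ is at least $\ell s/m$.

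Following the classical correspondence between atomic measures and Blaschke products \cite{clark}, set
\begin{equation*}
F(z)=\sum_\lambda\tau_\lambda\frac{e^{2\pi ip_\lambda}+z}{e^{2\pi ip_\lambda}-z},\qquad u=\frac{2F}{2+F}.
\end{equation*}
Since $\re F>0$ in the disc and the masses are symmetric, $u\in\sU$. Also $u(0)=2\tau/(2+\tau)$. On the circle,
\begin{equation*}
F=iS,\qquad S(f)=\sum_\lambda\tau_\lambda\cot\pi(f-p_\lambda),\qquad\re u=\frac{2S^2}{4+S^2}\le\frac{S^2}2 .
\end{equation*}
By the Cauchy--Schwarz inequality, $S^2\le\tau\sum_\lambda\tau_\lambda\cot^2\pi(f-p_\lambda)$. Together with $|\cot\pi t|\le1/(\pi|t|)$ for $|t|\le\frac12$, this proves the bound $\tau^2/r$. We now estimate the three contributions to $\int(Q-sj)\re u\,df$.

\emph{Background.} Outside the cores, $Q-sj$ is at most $\alpha$ plus the probe terms. The constant $\alpha$ contributes at most $\alpha\tau^2/w=O(\ell s^2m^4\xi)$.

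\emph{Probes.} By \eqref{eq:kernel}, $\pi d_y|S|\le\tau_x+O(\kappa\tau)$ on the mass probe of game $x$. On a balance probe the two children have equal mass, so $\pi d_y|S|=O(\kappa\tau)$. The probe terms therefore contribute at most
\begin{equation*}
\sum_x\frac{\tau_x^2}{2\ell}+O\Big(\frac{\kappa\tau^2+m^2K\kappa^2\tau^2}{\ell}\Big)=\sum_x\frac{\tau_x^2}{2\ell}+O(\ell s^2m^{-7}).
\end{equation*}

\emph{Cores.} Let $\tau_\lambda>0$ and $f=p_\lambda+t$ with $0<|t|\le w$. The other well centers are at distance at least $w/\kappa$ from $f$, and $\tau/\tau_\lambda\le2m^3$. Hence $|S(f)|\ge2\beta/|t|$, where $2\pi\beta=\tau_\lambda(1-O(m^3\kappa))$. The integral of $\re u$ over this core is thus at least
\begin{equation*}
\int_{-w}^w\frac{2\beta^2}{t^2+\beta^2}\,dt\ge2\pi\beta-\frac{4\beta^2}w\ge\tau_\lambda\big(1-O(m^3\kappa)\big),
\end{equation*}
where we used $\tau/w\le\kappa$. The integral over all of $\T$ is $u(0)\le\tau$. So the absolute differences between the core integrals and the $\tau_\lambda$ add up to $O(m^3\kappa\tau)$. On the core $\lambda$ we have $Q-sj=\theta_\lambda-sj=O(sm)$. The cores therefore contribute
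\begin{equation*}
s\sum_x\big(|x|-j-\eta v_x\big)\tau_x+O(\ell s^2m^6\kappa).
\end{equation*}

The main terms add up to $-\ell s^2V_j$. All error terms are $O(\ell s^2m^{-5})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Construction.} We place one profile for each $n\ge n_0$, on frequency scales that shrink towards $f=0$. The parameters \eqref{eq:param} now carry the index $n$. Put
\begin{equation*}
L_{n_0}=\tfrac12,\qquad\ell_n=\xi_n^8L_n,\qquad L_{n+1}=\xi_n^{16}\ell_n,\qquad c_n=1+2^{-n},\qquad h_n=\xi_n^7 .
\end{equation*}
All these numbers are dyadic with $O(n^3)$ bits. Let $Q_n$ be the profile \eqref{eq:Q} at scale $\ell_n$. Define
\begin{equation*}
N_*(f)=c_n+h_nQ_n(f)\qquad\text{for }2L_{n+1}\le|f|\le L_n,
\end{equation*}
and call this set of frequencies block $n$. Interpolate linearly on $L_{n+1}\le|f|\le2L_{n+1}$, and set $N_*(0)=1$. The wells and probes of $Q_n$ lie in $2L_{n+1}<|f|<L_n/2$. Since $0<h_nQ_n\le\xi_n^6$, all values on block $n+1$ are smaller than all values on block $n$. The function $N_*$ is a spectrum, and $1\le N_*\le2$.

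For $M\ge n_0$, $N_*$ is within $2^{-M}$ of $1$ on $|f|\le L_{M+1}$. On the remaining frequencies its Lipschitz constant is $2^{O(M^3)}$. There it is evaluated by finding $n$ and $x$, descending the tree to locate the nearest well or probe, and evaluating $\chi_x$ at no more than one leaf. Thus $N_*$ is polynomial time computable.

\emph{The feedback capacity is complete.} By Theorem \ref{thm:space}, only hardness remains to be shown. Fix $n$ and $j$, and drop the index $n$ from $\xi,s,h,\ell$, and $Q$. Let
\begin{equation*}
\tau=\ell s\,j(j-1),\qquad A=\frac{2+\tau}{2-\tau},\qquad c=c_n+hsj,\qquad q=h(Q-sj).
\end{equation*}
Then $1-1/A=2\tau/(2+\tau)$ and $|q|\le\xi^6$. By construction, $N_*-c\ge q$ for $|f|\ge2L_{n+1}$, and $N_*-c\le q$ for $|f|\le L_n$. The function $t\mapsto ct/(c+t)=t-t^2/(c+t)$ is increasing for $t>-c$. Therefore, on all of $\T$,
\begin{align*}
\frac c{N_*}(N_*-c)&\ge q-O(\xi^{12})-O(1)\,\mathbf 1\{|f|<2L_{n+1}\},\\
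N_*-c&\le q+\mathbf 1\{|f|>L_n\}.
\end{align*}

Insert these inequalities into Lemma \ref{lem:linear} with $R=\ln A$. The term $(A-1)^2$ of $X_u$ contributes $O(\tau^2)$. For the lower bound we use Lemma \ref{lem:game}(a). Since $\int\re u\,df\le\tau$ and $0\le\re u\le2$, the additional terms cost $O(\xi^{12}\tau+L_{n+1})$. For the upper bound we use the function of Lemma \ref{lem:game}(b). Taking $r=L_n/2$ there shows that the additional term costs $O(\tau^2/L_n)$.

Since $\tau\le2m^2\xi^4\ell$, all these errors are $O(m^4\xi^{16}\ell)$. On the other hand, $h\ell s^2=\xi^{15}\ell$ and $m^4\xi\le m^{-5}$. We conclude that
\begin{equation}\label{eq:readout}
\Pi(N_*,\ln A)=c(A^2-1)-2A\,\xi^{15}\ell\,\big(V_j+O(m^{-5})\big).
\end{equation}
The numbers $A,c,\xi,\ell$ are rationals that can be computed from $n$ and $j$ in time polynomial in $n$. So $O(n^3)$ bits of $\Pi(N_*,\ln A)$ determine $V_j$ within $O(m^{-5})$.

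By concavity and \eqref{eq:white}, the difference quotients of $\CFB(N_*,\cdot)$ on $[0,1]$ lie between two positive absolute constants. Also $\Pi(N_*,\ln A)<1$. Bisection with an oracle for $\CFB(N_*,\cdot)$ therefore yields these bits in polynomial time. Doing this for $j=x-1,x,x+1$ and applying \eqref{eq:decode} decides whether $v_x=1$. Hence $\CFB(N_*,\cdot)$ is $\PSPACE$-hard.

\emph{The capacity without feedback is easy.} Let $\Theta(t)$ be the measure of $\{f:N_*(f)\le t\}$. For $P\le1$ the water level $\nu$ lies in $[1,3]$, and Theorem \ref{thm:water} reads
\begin{equation}\label{eq:distribution}
P=\int_1^\nu\Theta(t)\,dt,\qquad C(N_*,P)=\frac12\int_1^\nu\frac{\Theta(t)}t\,dt .
\end{equation}
We evaluate both integrals within $O(2^{-M})$. For this purpose we may discard the frequencies $|f|<L_{M+1}$, and replace $1/t$ by its Taylor polynomial of degree $M$ at $t=2$.

In block $n$, the flat parts, the adjoining interpolation intervals, and the probes have $O(n)$ different shapes with explicitly known multiplicities. They contribute to $\Theta$ an explicit piecewise linear function with $O(n)$ pieces. For the wells, put $t'=(t-c_n)/h$. Each game has exactly $m/4$ winning leaves. So for $0\le t'\le\alpha$ the wells contribute
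\begin{equation*}
4w\Big(1+\frac{t'}\alpha\Big)\sum_{x=1}^m\Big(\frac m4\,\mathbf 1\{s(x-\eta)\le t'\}+\frac{3m}4\,\mathbf 1\{sx\le t'\}\Big).
\end{equation*}
Their contribution is zero for $t'<0$ and constant for $t'>\alpha$. Integrating it against a polynomial in $t$ gives sums of explicit polynomials in $x$, of degree $O(M)$, over intervals of integers. Faulhaber's formula evaluates such sums in polynomial time.

Both integrals in \eqref{eq:distribution} are thus polynomial time computable functions of $\nu$. The first is non-decreasing and $1$-Lipschitz. So bisection finds a $\nu$ for which it is within $O(2^{-M})$ of $P$. Since $C(N_*,\cdot)$ is $\frac12$-Lipschitz, the second integral then gives $C(N_*,P)$ within $O(2^{-M})$. \hfill$\square$

\begin{rem}
Water pouring depends only on the distribution function $\Theta$, and $\Theta$ contains no information about the formulas $\psi_x$. All of the hardness lies in the order in which the noise levels are arranged along the frequency axis.
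\end{rem}

\subsection{Fixed Power}

The reduction above asks for the feedback capacity at exponentially small powers. The next result shows that low power is not the cause of the difficulty. Together with Theorem \ref{thm:space}, it answers Question 1.

\begin{thm}\label{thm:fixed}
There are $1$-Lipschitz spectra $N_{n,j}$, for $n\ge n_0$ and $0\le j\le2^n+1$, with $|N_{n,j}-1|\le2^{-n}$, such that the following holds.
\begin{enumerate}
\item A single Turing machine evaluates $N_{n,j}(f)$ within $2^{-M}$ in time polynomial in $n$, $M$, and the length of $f$.
\item For every fixed rational $P>0$, TQBF can be decided in polynomial time with three queries to an oracle that returns $\CFB(N_{n,j},P)$ within $2^{-M}$, where $n$ and $M$ are given in unary.
\end{enumerate}
\end{thm}

\begin{proof}
Take the profile $Q$ at scale $\ell=\xi$, and put $q=Q-sj$. By Lemma \ref{lem:game},
\begin{equation*}
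\Lambda:=\inf_{u\in\sU}\int q\re u\,df=-\xi^9\big(V_j+O(m^{-5})\big).
\end{equation*}
We concentrate $q$ near $f=0$, so that the constraint on $u(0)$ in Lemma \ref{lem:linear} becomes negligible. For $0<a<1$ let $\Psi_a(z)=(z-a)/(1-az)$. Regard $q$ as a function on the unit circle, and set
\begin{equation*}
r=1-\xi^{22},\qquad\hat q=(q\circ\Psi_r)\,|\Psi_r'|,\qquad N_{n,j}=1+\xi^{60}\hat q .
\end{equation*}
The function $\hat q$ is even and bounded by $2\xi^{-23}$, and its Lipschitz constant is $O(\xi^{-47})$. So $N_{n,j}$ has the stated regularity. It is evaluated in the same way as $N_*$. From here on, constants may depend on $P$, and $n$ is large in terms of $P$. This can be arranged by padding.

The map $u\mapsto u\circ\Psi_r$ is a bijection of $\sU$. A change of variables therefore gives $\inf_{u\in\sU}\int\hat q\re u\,df=\Lambda$, and also $\int\hat q\,df=\int q\,df$.

Let $A=\exp\CFB(N_{n,j},P)$ and $A_0=\sqrt{1+P}$. By \eqref{eq:white}, $A=A_0+O(\xi^{37})$. In particular, $a=1/A$ is bounded away from $1$. Given $u\in\sU$, define $u^*$ by
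\begin{equation*}
1-u^*=\Psi_a^{-1}\big(z\,\Psi_a(1-u)\big).
\end{equation*}
Then $u^*\in\sU$, $u^*(0)=1-1/A$, and $|u^*-u|\le\frac{1+a}{1-a}|z-1|$. Since $|\Psi_r'|$ is the Poisson kernel at $r$,
\begin{equation*}
\int|\hat q|\,|z-1|\,df\le\xi^{-1}\Big(\int|z-1|^2\,|\Psi_r'|\,df\Big)^{1/2}=\xi^{-1}\sqrt{2(1-r)}=O(\xi^{10}).
\end{equation*}
Thus the constraint $u(0)=1-1/A$ changes the infimum by $O(\xi^{10})$.

Apply Lemma \ref{lem:linear} with $c=1$ and $R=\ln A$, so that $\Pi(N_{n,j},R)=P$. Both of its weights equal $\xi^{60}(\hat q+O(\xi^{14}))$. Replacing $A$ by $A_0$ in the resulting expression gives
\begin{equation*}
\xi^{-60}\big(1+P-A^2\big)=(A_0-1)^2\Big(\int Q\,df-sj\Big)-2A_0\,\xi^9\big(V_j+O(m^{-5})\big).
\end{equation*}
The first term on the right is affine in $j$, so it cancels in the second difference \eqref{eq:decode}. Hence $O(n^2)$ bits of $\CFB(N_{n,j},P)$ for $j=x-1,x,x+1$ decide whether $v_x=1$.
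\end{proof}

\subsection{Closed Formulas}

We can now answer Question 3.

\begin{cor}\label{cor:formula}
If $\CFB(N_*,\cdot)$ is a closed-form function on $[0,1]$, then $\CH=\PSPACE$.
\end{cor}

\begin{proof}
We show by induction over Definition \ref{def:closed} that every closed-form function has a polynomial modulus of continuity, and can be approximated in polynomial time with an oracle from $\CH$. This holds for polynomial time computable functions, and it is preserved by composition.

Let $F$ have these properties, with an increasing modulus $p$ and an oracle $\mathcal O$. Integration, maximization, and minimization preserve the modulus. Up to an error $O(2^{-M})$, they can be carried out on rounded values of $F$ over a grid of mesh $2^{-p(M)}$. The extremum over the grid is found by bisection with an $\mathsf{NP}^{\mathcal O}$ oracle. The sum over the grid is found with a $\mathsf{PP}^{\mathcal O}$ oracle. Both oracles are in $\CH$.

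For the Hilbert transform, write
\begin{equation*}
\widetilde F(f)=\int_0^{1/2}\big(F(f-t)-F(f+t)\big)\cot\pi t\,dt .
\end{equation*}
The part with $t<2^{-p(M)-1}$ is bounded by $\sum_{i\ge M}2^{-i}p(i+1)=O(2^{-M/2})$, with a constant that depends on $p$. On the remaining part, the kernel and its derivative are bounded by $2^{O(p(M))}$. Hence $\widetilde F$ has a polynomial modulus, and it is approximated by a Riemann sum as before.

If $\CFB(N_*,\cdot)$ is a closed-form function, Theorem \ref{thm:main} therefore places TQBF in $\CH$.
\end{proof}

\begin{rem}
An expression built from $N$ and $P$ by the operations of Definition \ref{def:closed}, and valid for all spectra, would apply in particular to $N_*$. Corollary \ref{cor:formula} excludes it unless $\CH=\PSPACE$. It even excludes expressions designed for $N_*$ alone. Some complexity assumption is necessary: if $\mathsf P=\PSPACE$, then $\CFB(N_*,\cdot)$ is itself polynomial time computable by Theorem \ref{thm:space}.
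\end{rem}

\section{Discussion}
\label{sec:discussion}

For strictly positive, polynomial time computable spectra, the non-computability found in \cite{bgsp1} does not occur, with or without feedback. The two capacities nevertheless pose different computational problems. Without feedback, the work consists of integration and stays within the counting hierarchy. With feedback, the problem is complete for polynomial space. This happens for a single channel whose water pouring solution is computable in polynomial time. Unless the counting hierarchy collapses, the infinite-dimensional optimization in Theorem \ref{thm:kim} cannot be replaced by a finite formula of the water pouring type.

As in \cite{bgsp2}, the lower bounds concern the number of correct bits, i.e., exponentially small errors. They do not rule out efficient approximation to moderate accuracy. They are also consistent with the finite convex programs for rational spectra \cite{gattami,skh}, whose size depends on the order of the noise.

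In our hardness results, either the power or the spectrum varies. If both are fixed and polynomial time computable, Theorem \ref{thm:space} shows that the feedback capacity is a polynomial space computable number. We have not shown that this single number can be as hard as every such number. Another open problem is to find regularity conditions on the spectrum, for example analyticity, under which the feedback capacity is computable in polynomial time.

\begin{thebibliography}{99}

\bibitem{shannon} C.~E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE}, vol.~37, no.~1, pp. 10--21, 1949.

\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{bgsp1} H.~Boche, A.~Grigorescu, R.~F. Schaefer, and H.~V. Poor, ``Algorithmic computability of the capacity of Gaussian channels with colored noise,'' arXiv:2305.02819, 2023.

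\bibitem{bgsp2} H.~Boche, A.~Grigorescu, R.~F. Schaefer, and H.~V. Poor, ``Characterization of the complexity of computing the capacity of colored noise Gaussian channels,'' arXiv:2310.06548, 2023.

\bibitem{sk} J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, pp. 172--182, 1966.

\bibitem{butman} S.~Butman, ``A general formulation of linear feedback communication systems with solutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~3, pp. 392--400, 1969.

\bibitem{cp} T.~M. Cover and S.~Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp. 37--43, 1989.

\bibitem{kim} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp. 57--85, 2010.

\bibitem{liuhan} T.~Liu and G.~Han, ``Feedback capacity of stationary Gaussian channels further examined,'' arXiv:1702.03059, 2017.

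\bibitem{lielia} C.~Li and N.~Elia, ``Youla coding and computation of Gaussian feedback capacity,'' arXiv:1801.04190, 2018.

\bibitem{gattami} A.~Gattami, ``Feedback capacity of Gaussian channels revisited,'' arXiv:1511.06866, 2015.

\bibitem{skh} O.~Sabag, V.~Kostina, and B.~Hassibi, ``Feedback capacity of MIMO Gaussian channels,'' arXiv:2106.01994, 2021.

\bibitem{faysabag} D.~Fay and O.~Sabag, ``Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk--Kailath scheme,'' arXiv:2609.12069, 2026.

\bibitem{sxh} J.~Su, Y.~Xu, and G.~Han, ``Variational characterization of Gaussian feedback capacity: Approximation and attainment,'' arXiv:2609.15977, 2026.

\bibitem{epg} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' arXiv:1601.06101, 2016.

\bibitem{network} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

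\bibitem{kofriedman} K.-I. Ko and H.~Friedman, ``Computational complexity of real functions,'' \emph{Theoret. Comput. Sci.}, vol.~20, pp. 323--352, 1982.

\bibitem{ko} K.-I. Ko, \emph{Complexity Theory of Real Functions}. Birkh\"auser, 1991.

\bibitem{friedman} H.~Friedman, ``The computational complexity of maximization and integration,'' \emph{Adv. Math.}, vol.~53, pp. 80--98, 1984.

\bibitem{kawamura} A.~Kawamura, ``Lipschitz continuous ordinary differential equations are polynomial-space complete,'' \emph{Comput. Complexity}, vol.~19, no.~2, pp. 305--332, 2010.

\bibitem{papa} C.~H. Papadimitriou, ``Games against nature,'' \emph{J. Comput. Syst. Sci.}, vol.~31, no.~2, pp. 288--301, 1985.

\bibitem{sm} L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. ACM Symp. Theory Comput.}, 1973, pp. 1--9.

\bibitem{savitch} W.~J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{J. Comput. Syst. Sci.}, vol.~4, no.~2, pp. 177--192, 1970.

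\bibitem{wagner} K.~W. Wagner, ``The complexity of combinatorial problems with succinct input representation,'' \emph{Acta Inform.}, vol.~23, pp. 325--356, 1986.

\bibitem{fmm} L.~Greengard and V.~Rokhlin, ``A fast algorithm for particle simulations,'' \emph{J. Comput. Phys.}, vol.~73, no.~2, pp. 325--348, 1987.

\bibitem{duren} P.~L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{kms} D.~Koller, N.~Megiddo, and B.~von Stengel, ``Fast algorithms for finding randomized strategies in game trees,'' in \emph{Proc. ACM Symp. Theory Comput.}, 1994, pp. 750--759.

\bibitem{clark} D.~N. Clark, ``One dimensional perturbations of restricted shifts,'' \emph{J. Analyse Math.}, vol.~25, pp. 169--191, 1972.

\end{thebibliography}
\end{document}
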